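# How far are the marginal gains of a function with diminishing-return ratio γ from submodular ones?

Claude

*Autonomous unpublished manuscript*

**Abstract:** If every marginal gain of a monotone submodular function is perturbed by a bounded factor, the result has a bounded diminishing-return ratio. We ask whether the converse holds, and determine by how much it fails. Let $\gamma$ be the diminishing-return ratio, and let the rank $r$ be the largest number of elements that can be added one after another with positive gain. We prove that the worst-case factor between the marginal gains and those of the nearest submodular function is $1+\Theta(2^r(1-\gamma)/\gamma)$, with absolute constants, for all $\gamma\in(0,1)$ and $r\ge4$. For a stream of length $n$ and a fixed cardinality bound $k$, the factor on feasible sets is at most $1/\gamma$ if $k=2$. For $k\ge3$ and every fixed $\gamma<1$, its worst case lies between $\Omega(n^{k-2})$ and $O(n^{k-1})$. Without a cardinality bound, it is $2^{\Theta(n)}$.

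**Keywords:** non-submodular; diminishing-return ratio; marginal gain; differential submodularity; cardinality constraint

**Mathematics Subject Classification:** 90C27, 68W25

## 1. Introduction

Selecting a few useful items from a long data stream $E$ leads to the problem

$$\max_{S\subseteq E} f(S)\quad\text{s.t. } |S|\le k. \tag{1.1}$$

When $f$ is monotone but not submodular, guarantees are often stated in terms of its diminishing-return ratio $\gamma$. Li et al. [1] give two sieve algorithms of this kind. They also treat $\gamma$ as a measure of the distance from submodularity, and propose to estimate it from sampled marginal gains.

A sieve accepts or rejects an element by looking at a marginal gain on a feasible set. If all these gains were within a factor $C$ of the gains of a submodular function, then Problem (1.1) would be a submodular problem seen through an inexact oracle. This suggests the following question.

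*Does a ratio $\gamma$ close to $1$ imply that the marginal gains of $f$ are close to those of some submodular function? How large must $C$ be?*

### 1.1. Related work

The diminishing-return condition goes back to Lehmann et al. [2]. Wang et al. [3] and Li et al. [1] used it in the streaming model. It is stronger than the submodularity-ratio condition of Das and Kempe [4].

Another line of work assumes that a nearby submodular function exists. Horel and Singer [5] assume closeness of values, and Gupta et al. [6] assume closeness of marginal gains. Qian and Singer [7] call $f$ *$\alpha$-differentially submodular* if there are submodular functions $g,h$ with

$$\alpha h(A|S)\le g(A|S)\le f(A|S)\le h(A|S)\quad\text{for all } A,S.$$

They design parallel algorithms for this class. Their condition implies $\gamma\ge\alpha$. We know of no earlier published bound in the opposite direction.

Additive analogues have been studied. Kalton and Roberts [8] proved that approximately modular functions are close to modular ones. Chierichetti et al. [9] showed that an additive error $\varepsilon$ in the submodular inequalities can be repaired at cost $O(\varepsilon n^2)$, by adding a strictly submodular function of $|S|$. We borrow the idea of adding a correction. Their correction cannot be used here, because ours must be small whenever the gain of $f$ is small.

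Three further ingredients are borrowed. Exponentiating the height in a lattice to obtain supermodularity is folklore. The telescoping argument in Theorem 3 is the one Csirmaz [10] used for secret sharing, which we iterate. Theorem 2 uses the graphs of large girth of Erdős and Sachs [11].

### 1.2. Our results and organization

Our main result, Corollary 1, determines the worst-case factor up to absolute constants in terms of $\gamma$ and the rank. Equivalently, it determines how much differential submodularity the diminishing-return ratio implies. A bounded factor is guaranteed if and only if $(1-\gamma)/\gamma=O(2^{-r})$. Theorems 3 and 4 give bounds in terms of the stream length, with and without a cardinality constraint.

Section 2 contains the definitions and a closure lemma. Section 3 proves the bounds, Section 4 evaluates them numerically, and Section 5 concludes.

## 2. Preliminaries

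### 2.1. Definitions and results

Let $|E|=n$. Throughout, $f:2^E\to\mathbb R_+$ is monotone, normalized and not identically zero. We write $S+e=S\cup\{e\}$, $f(A|S)=f(S\cup A)-f(S)$ and $s_+=\max\{s,0\}$. Braces are omitted inside function arguments.

**Definition 1.** For $\gamma\in(0,1)$, the class $\mathcal F_\gamma$ consists of the functions with diminishing-return ratio at least $\gamma$, that is,

$$\gamma f(e|T)\le f(e|S)\qquad(S\subseteq T,\ e\notin T).$$

**Definition 2.** Let $C\ge1$. A function $g$ on the sets of size at most $k$ is a *$C$-surrogate of $f$ at level $k$* if, whenever $S\subseteq T$, $|T|<k$ and $e\notin T$,

$$g(e|T)\le g(e|S)\qquad\text{and}\qquad f(e|T)/C\le g(e|T)\le f(e|T).$$

The *marginal distortion* $\mu_k(f)$ is the infimum of all such $C$. We put $\mu(f)=\mu_n(f)$.

The distortion is nondecreasing in $k$, and surrogates are monotone. The first condition only needs to be checked for $T=S+x$. By telescoping, $f$ is $\alpha$-differentially submodular exactly when it has a $(1/\alpha)$-surrogate at level $n$.

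**Definition 3.** A sequence $y_1,\dots,y_j$ is *positive from $S$* if $f(y_i\,|\,S\cup\{y_1,\dots,y_{i-1}\})>0$ for all $i$. The *corank* $c(S)$ is the largest length of such a sequence. The *rank* of $f$ is $r=c(\emptyset)$.

For a matroid rank function this is the usual rank. In general, it bounds the number of elements that a sieve with a positive threshold can accept, however long the stream is.

For distinct $e,x\notin S$, define

$$\Delta f(S;e,x)=f(S+e)+f(S+x)-f(S)-f(S+e+x).$$

Submodularity means $\Delta f\ge0$. We have $\Delta f(S;e,x)=f(e|S)-f(e|S+x)$, and this expression is symmetric in $e$ and $x$. Hence every $f\in\mathcal F_\gamma$ satisfies

$$\Delta f(S;e,x)\ge-\frac{1-\gamma}{\gamma}\min\{f(e|S),f(x|S)\}. \tag{2.1}$$

### 2.2. Closure at a threshold

Fix $f\in\mathcal F_\gamma$ and put $\underline f(e|S)=\min_{S'\subseteq S}f(e|S')$. This is nonincreasing in $S$, and

$$\gamma f(e|S)\le\underline f(e|S)\le f(e|S).$$

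For $t\ge0$, call $T$ *$t$-closed* if $\underline f(e|T)>t$ for all $e\notin T$. The set $E$ is $t$-closed, and so is any intersection of $t$-closed sets. Thus each $S$ has a smallest $t$-closed superset $\mathrm{cl}_t(S)$. It grows with both $S$ and $t$, and it contains $e$ once $t\ge f(e|S)$. The values of $t$ with $e\notin\mathrm{cl}_t(S)$ therefore form an initial interval, whose length we denote by $\tau(e,S)$.

Zero gains remain zero on supersets, so $c$ is nonincreasing. Moreover,

$$c(T)\ge c(T')+1\qquad\text{if $T$ is $t$-closed and } T\subsetneq T'. \tag{2.2}$$

Indeed, an element of $T'\setminus T$ followed by a sequence positive from $T'$ is positive from $T$.

**Lemma 1.** *For $e\notin S$,*

$$\int_0^{\tau(e,S)}c(\mathrm{cl}_t(S))\,dt\ge\gamma f(e|S). \tag{2.3}$$

*In particular, $\gamma f(e|S)/r\le\tau(e,S)\le f(e|S)$.*

*Proof.* Start with $S_0=S$. In step $i$, choose $y_i\notin S_{i-1}$ minimizing $t_i=\underline f(y_i|S_{i-1})$, and put $S_i=S_{i-1}+y_i$. Stop when $y_j=e$. Then

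$$\sum_i t_i\ge\gamma f(S_j|S)\ge\gamma f(e|S).$$

Let $N(t)$ be the number of indices $i$ with $t_i>t$. Suppose $N(t)>0$, and let $i_0$ be the first such index. Then $S_{i_0-1}$ is $t$-closed. Hence $\mathrm{cl}_t(S)\subseteq S_{i_0-1}$ and $e\notin\mathrm{cl}_t(S)$.

Each $y_i$ with $t_i>t$ has positive gain on every subset of $S_{i-1}$. These elements therefore form a sequence positive from $\mathrm{cl}_t(S)$, so $c(\mathrm{cl}_t(S))\ge N(t)$. Since $\int_0^\infty N(t)\,dt=\sum_i t_i$, we obtain (2.3). The last claim follows from $c\le r$ and the definition of $\tau$. $\square$

## 3. Main results

We first construct a surrogate for an arbitrary function in $\mathcal F_\gamma$.

**Lemma 2.** *If $f\in\mathcal F_\gamma$ has rank $r$, there is a function $q$ on $2^E$ such that, for all $S$ and all distinct $e,x\notin S$,*

$$\Delta q(S;e,x)\ge\gamma\min\{f(e|S),f(x|S)\}, \tag{3.1}$$

*and, for all $S$ and $e\notin S$,*

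$$\gamma f(e|S)\le q(e|S)\le2^{r+1}f(e|S). \tag{3.2}$$

*Proof.* Let $\psi(i)=2^{i+1}-i-2$, so that $\psi(0)=0$ and $\psi(i)=2\psi(i-1)+i$. Define

$$v_t(S)=\psi\big(c(\mathrm{cl}_t(S))\big),\qquad q(S)=\int_0^\infty\big(v_t(\emptyset)-v_t(S)\big)\,dt.$$

The integrand is a step function that vanishes for large $t$. For given $t$ and $e$ there are two cases.

**Case 1:** $e\in\mathrm{cl}_t(S)$. Then $v_t(S+e)=v_t(S)$ and $v_t(S+e+x)=v_t(S+x)$. This $t$ contributes nothing to $q(e|S)$ or to $\Delta q(S;e,x)$.

**Case 2:** $e\notin\mathrm{cl}_t(S)$. By (2.2) and the recurrence for $\psi$,

$$2v_t(S+e)\le v_t(S)-c(\mathrm{cl}_t(S)). \tag{3.3}$$

Thus $c(\mathrm{cl}_t(S))\le v_t(S)-v_t(S+e)\le2^{r+1}$.

Integrating and applying Lemma 1 gives (3.2). Now assume without loss of generality that $\tau(e,S)\le\tau(x,S)$. For $t<\tau(e,S)$, inequality (3.3) holds for both $e$ and $x$. Since $v_t\ge0$,

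$$v_t(S)+v_t(S+e+x)-v_t(S+e)-v_t(S+x)\ge c(\mathrm{cl}_t(S)).$$

Larger $t$ fall under Case 1, so Lemma 1 gives (3.1). $\square$

**Theorem 1.** *Every $f\in\mathcal F_\gamma$ of rank $r$ satisfies*

$$\mu(f)\le\gamma+2^{r+1}\,\frac{1-\gamma}{\gamma}.$$

*Proof.* Put $g=f+(1-\gamma)\gamma^{-2}q$. By (2.1) and (3.1), $g$ is submodular. By (3.2),

$$\frac1\gamma f(e|S)\le g(e|S)\le\Big(1+2^{r+1}\frac{1-\gamma}{\gamma^2}\Big)f(e|S).$$

Dividing $g$ by the factor on the right gives the required surrogate. $\square$

Next we show that the factor $2^r$ is necessary, however close $\gamma$ is to $1$. The construction has many layers. Each layer violates submodularity only slightly, and any one set interacts with fewer than $r$ layers. A surrogate, however, must accumulate the violations of all layers.

**Construction 1.** Fix $r\ge3$ and an integer $L\ge1$, and let $\ell=r-1$.

By the theorem of Erdős and Sachs [11], there is a $4$-regular graph on $2^{O(\ell)}$ vertices with no cycle of length at most $4\ell$. Orient it along Euler tours, so that all in-degrees and out-degrees equal $2$.

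A *node* is a pair $(v,j)$, where $v$ is a vertex and $0\le j\le L$. Its *depth* is $\mathrm{dep}(v,j)=j$. For $j<L$, its two *children* are the nodes $(v',j+1)$ with $v\to v'$. Every node counts as its own descendant. A cycle in this layered graph projects to a closed non-backtracking walk in the original graph, so it also has length greater than $4\ell$.

Define weights by

$$d_j=0\ \ (j>L),\qquad d_L=1,\qquad d_j=\gamma\sum_{i=1}^{\ell-1}d_{j+i}\ \ (0\le j<L),\qquad w_j=\sum_{i\ge j}d_i. \tag{3.4}$$

For a nonempty set $S$ of nodes, let $a(S)$ be the least depth in $S$. A *witness* of $S$ is a common descendant of all members of $S$ whose depth is less than $a(S)+\ell$.

**Lemma 3.** *If $S$ has a witness, then it has a witness $p(S)$ of which all its witnesses are descendants. The set consisting of the two children of a node has no witness.*

*Proof.* Let $p$ be a witness of least depth and $p'$ any witness. For $s\in S$, take directed paths from $s$ to $p$ and to $p'$, and let $z_s$ be their deepest common node. Their parts after $z_s$ form a path from $p$ to $p'$ with fewer than $2\ell$ edges, whose unique shallowest node is $z_s$.

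By the girth condition there is only one such path, so $z_s$ does not depend on $s$. This node is a witness and an ancestor of $p$, and hence equals $p$. Thus $p'$ descends from $p$.

A witness of two siblings would close a cycle of length at most $2\ell$, which is impossible. $\square$

The ground set $E$ consists of all nodes and one further element $\star$. Define

$$u(S)=\begin{cases}2w_0,&S=\emptyset,\\ w_{\mathrm{dep}\,p(S)}-w_{a(S)+\ell},&S\text{ is a nonempty set of nodes with a witness},\\0,&\text{otherwise},\end{cases}$$

and let $f=u(\emptyset)-u$. The value in the second line is positive. Every common descendant $p'$ of a nonempty set $S$ of nodes satisfies

$$u(S)\ge w_{\mathrm{dep}\,p'}-w_{a(S)+\ell}. \tag{3.5}$$

For a witness this follows from Lemma 3, and otherwise the right side is at most $0$.

**Lemma 4.** *The function $f$ belongs to $\mathcal F_\gamma$ and has rank at most $r$.*

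*Proof.* If $\emptyset\ne S\subseteq T$ are sets of nodes, then $a(T)\le a(S)$ and every witness of $T$ is a witness of $S$. Hence $u$ is nonincreasing and $f$ is monotone.

Consider the nonempty prefixes $S$ of a positive sequence for which $u(S)>0$. Along them, the integer $\mathrm{dep}\,p(S)-a(S)\in\{0,\dots,\ell-1\}$ strictly increases. At most one further element can have positive gain. So the rank is at most $\ell+1=r$.

Now let $S\subsetneq T$ and $e\notin T$. We always have $f(e|T)\le u(T)$. This settles three situations:

- If $u(T)=0$, then $f(e|T)=0$.
- If $S=\emptyset$, then $f(e|S)\ge w_0\ge u(T)$.
- If $u(S+e)=0$, then $f(e|S)=u(S)\ge u(T)$.

We may therefore assume that $S$, $T$ and $S+e$ all have witnesses. Put $p=p(S)$ and $b=\mathrm{dep}\,p$. By Lemma 3, both $p(T)$ and $p(S+e)$ descend from $p$. Also,

$$f(e|S)=\big(w_b-w_{\mathrm{dep}\,p(S+e)}\big)+\big(w_{\mathrm{dep}(e)+\ell}-w_{a(S)+\ell}\big)_+. \tag{3.6}$$

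**Case 1:** both $p(T)$ and $p(S+e)$ differ from $p$. Then $b<L$, and (3.6) gives $f(e|S)\ge d_b$. Since $a(T)\le b$, it follows from (3.4) that

$$f(e|T)\le u(T)\le w_{b+1}-w_{b+\ell}=d_b/\gamma\le f(e|S)/\gamma.$$

**Case 2:** one of $p(T)$ and $p(S+e)$ equals $p$. The other one, say $p'$, is then a common descendant of $T+e$. By (3.5),

$$f(e|T)\le\big(w_{\mathrm{dep}\,p(T)}-w_{\mathrm{dep}\,p'}\big)+\big(w_{\mathrm{dep}(e)+\ell}-w_{a(T)+\ell}\big)_+.$$

The first term equals the first term of (3.6). The second is at most the second term of (3.6). Hence $f(e|T)\le f(e|S)$. $\square$

**Theorem 2.** *Let $r\ge3$, $\gamma\in(0,1)$ and $\delta\in(0,1]$. There is a function $f\in\mathcal F_\gamma$ of rank at most $r$, on at most $2^{O(r)}/\delta$ elements, such that*

$$\mu_3(f)\ge\frac{\gamma+2^{r-2}(1-\gamma)}{1+\delta}.$$

*Proof.* Use Construction 1 with $L=\lceil2^\ell/\delta\rceil$, and let $g$ be a $C$-surrogate at level $3$. For a node $x$ of depth $j$, put $y(x)=g(\star)-g(x)$. Since $f(x|\star)=0$, we have $y(x)=g(\star|x)$. Therefore

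$$(w_j-w_{j+\ell})/C\le y(x)\le w_j-w_{j+\ell}. \tag{3.7}$$

Let $j<L$, and let $x_1,x_2$ be the children of $x$. Lemma 3 gives $f(\star|x_1,x_2)=0$. Hence $g(x,x_1,x_2)\ge g(x_1,x_2)=g(x_1,x_2,\star)\ge g(\star)$, and submodularity gives

$$g(x,x_1)+g(x,x_2)\ge g(x)+g(\star).$$

Since $\ell\ge2$, we have $p(\{x,x_i\})=x_i$. Thus

$$g(x,x_i)-g(x_i)\le f(x|x_i)=(w_{j+1}-w_{j+1+\ell})-(w_{j+1}-w_{j+\ell})=d_{j+\ell}.$$

Combining the last two displays, we get $y(x_1)+y(x_2)\le y(x)+2d_{j+\ell}$.

Let $y_j$ be the average of $y$ over the nodes of depth $j$. Each node of depth $j+1$ has exactly two parents, so $2y_{j+1}\le y_j+2d_{j+\ell}$. Iterating and using (3.7) at both ends,

$$\frac1C\le y_L\le2^{-L}w_0+\sum_{j=0}^{L-1}2^{j+1-L}d_{j+\ell}. \tag{3.8}$$

Put $M=\sum_{j=0}^L2^{j-L}d_j$. The sum in (3.8) is at most $2^{1-\ell}M$.

For $j<L$ we have $d_j\le w_{j+1}$, so $2^jw_j$ is nondecreasing for $0\le j\le L$. Consequently

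$$(L+1)w_0\le\sum_{j=0}^L2^jw_j\le2^{L+1}M,$$

and the choice of $L$ gives $2^{-L}w_0\le\delta\,2^{1-\ell}M$.

Finally, (3.4) yields

$$M\le1+\gamma M\sum_{i=1}^{\ell-1}2^{-i}=1+\gamma(1-2^{1-\ell})M.$$

Substituting these three estimates into (3.8), we obtain

$$\frac1C\le\frac{(1+\delta)2^{1-\ell}}{1-\gamma+\gamma2^{1-\ell}}=\frac{1+\delta}{2^{r-2}(1-\gamma)+\gamma}.\qquad\square$$

**Corollary 1.** *Let $\gamma\in(0,1)$ and $r,k\ge4$. With the suprema taken over all $f\in\mathcal F_\gamma$ of rank at most $r$,*

$$1+2^{r-6}\,\frac{1-\gamma}{\gamma}\ \le\ \sup\mu_k(f)\ \le\ \sup\mu(f)\ \le\ 1+2^{r+1}\,\frac{1-\gamma}{\gamma}.$$

*Proof.* The upper bound follows from Theorem 1. For the lower bound there are two cases.

**Case 1:** $\gamma\ge1/2$. Letting $\delta\to0$ in Theorem 2 gives the lower bound $1+(2^{r-2}-1)(1-\gamma)$. This is at least $1+2^{r-4}(1-\gamma)/\gamma$.

**Case 2:** $\gamma<1/2$. Take $f$ from Theorem 2 with ratio $1/2$ and rank at most $r-1$. Add a new element $z$, and for $S\subseteq E$ define

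$$f'(S)=2\gamma f(S),\qquad f'(S+z)=f(E)+f(S).$$

All gains of $z$ lie in $[f(E),2f(E)]$. Every other gain is the corresponding gain of $f$ multiplied by $2\gamma$ or by $1$. Hence $f'\in\mathcal F_\gamma$, and its rank is at most $r$.

Let $g'$ be a $C$-surrogate of $f'$ at level $4$, and put $g(S)=g'(S|z)/(2\gamma)$. For $|S|\le2$,

$$\frac{f(e|S)}{2\gamma C}\le g(e|S)\le\frac{g'(e|S)}{2\gamma}\le f(e|S).$$

Thus $g$ is a $2\gamma C$-surrogate of $f$ at level $3$. Letting $\delta\to0$ gives the lower bound $(1/4+2^{r-5})/\gamma$. Since $r\ge4$, this is at least $(1/2+2^{r-6})/\gamma\ge1+2^{r-6}/\gamma$. $\square$

We now drop the bound on the rank and turn to the parameters $n$ and $k$ of Problem (1.1).

**Theorem 3.** *Let $\gamma\in(0,1)$.*

(a) *Every $f\in\mathcal F_\gamma$ satisfies $\mu_2(f)\le1/\gamma$. For $k\ge3$, it satisfies*

$$\mu_k(f)\le1+\frac{1-\gamma}{\gamma^2}\,r\sum_{i=0}^{k-2}\binom ni,$$

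*where $r\le n$ is its rank.*

(b) *For $k\ge3$ and $n\ge14k$, some $f\in\mathcal F_\gamma$ on $n$ elements satisfies*

$$\mu_k(f)\ge\gamma\Big(\frac{(1-\gamma)n}{28k}\Big)^{k-2}.$$

*Proof.* (a) For $k=2$, put $g(S)=f(S)+(1/\gamma-1)\max_{y\in S}f(y)$, with $g(\emptyset)=0$. By (2.1), $\Delta g(\emptyset;e,x)\ge0$. Since $(f(e)-f(x))_+\le f(e|x)$, the function $\gamma g$ is a $(1/\gamma)$-surrogate at level $2$.

For $k\ge3$, define

$$q(S)=\sum_{|T|\le k-2}\int_0^\infty\mathbf 1[S\not\subseteq\mathrm{cl}_t(T)]\,dt.$$

Each indicator is monotone and submodular in $S$. Adding $e$ to $S$ changes it only if $e\notin\mathrm{cl}_t(S)$. Hence

$$0\le q(e|S)\le f(e|S)\sum_{i\le k-2}\binom ni.$$

If $|S|\le k-2$, the term $T=S$ and Lemma 1 give

$$\Delta q(S;e,x)\ge\min\{\tau(e,S),\tau(x,S)\}\ge\frac\gamma r\min\{f(e|S),f(x|S)\}.$$

By (2.1), a multiple of $f+r(1-\gamma)\gamma^{-2}q$ is the required surrogate.

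(b) Put $h=k-2$, $m=\lfloor n/(7k)\rfloor\ge2$ and $\beta=(1-\gamma)/(1+\gamma)$.

*An auxiliary function.* For $1\le j\le h+1$, take pairwise disjoint sets $A_j=\{a_{j,1},\dots,a_{j,m}\}$ and $B_j=\{b_{j,1},\dots,b_{j,m}\}$. A set $U$ *completes* stage $j$ if $|U\cap A_j|\ge2$, or if $a_{j,i},b_{j,i}\in U$ for some $i$. Let $\rho_j(U)=2$ if $U$ completes a stage before $j$, and $\rho_j(U)=\min\{2,|U\cap A_j|\}$ otherwise. Define

$$F(U)=\sum_{j=1}^{h+1}\beta^j\big(|U\cap B_j|+\rho_j(U)\big).$$

If $\rho_j(U)=2$, then $\rho_i(U)=2$ for all $i>j$. In that case the points of $A_j$ have gain zero on $U$ and on all its supersets. In every other case, a new point of $A_j\cup B_j$ has gain between $\beta^j$ and

$$\beta^j+2\sum_{i>j}\beta^i\le\beta^j\,\frac{1+\beta}{1-\beta}=\beta^j/\gamma.$$

Hence $F\in\mathcal F_\gamma$.

*The stream.* Its elements are bundles of these points, and $f(S)$ is the value of $F$ on the union of the bundles in $S$. Summing gains over the points of a bundle shows that $f\in\mathcal F_\gamma$. For each $j\le h$ we take the following bundles, with the index $j$ suppressed:

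$$P_i=\{b_{j,1},\dots,b_{j,i}\},\qquad Q_i=P_i\cup A_j\qquad(0\le i\le m),$$

$$X_i=P_{i-1}+a_{j,i},\qquad X_i'=X_i\cup A_{j+1},\qquad Y_i=P_i+a_{j,i}\qquad(1\le i\le m).$$

Thus $Q_0=A_j$. We also take the bundle $A_{h+1}$. This makes $h(5m+2)+1\le n$ elements, which we pad with empty bundles.

*The lower bound.* Let $g$ be a $C$-surrogate at level $k$. Fix $j\le h$ and a set $Z$ of $j-1\le k-3$ bundles, and put $G(X)=g(Z+X)$. Suppose that bundles $X,Y,W,J$ satisfy

$$f(W|Z+X)=f(W|Z+Y)=f(J|Z+X+Y)=0.$$

Then

$$G(X)+G(Y)=g(Z+W+X)+g(Z+W+Y)\ge G(W)+g(Z+X+Y)\ge G(W)+G(J). \tag{3.9}$$

Only sets of at most $k$ bundles are used here.

Both $Q_{i-1}$ and $Y_i$ contain $X_i$ and complete stage $j$. So $X_i'$ has gain zero after either of them. Two applications of (3.9) give

$$G(X_i)+G(P_i)\ge G(P_{i-1})+G(Y_i),$$

$$G(Q_{i-1})+G(Y_i)\ge G(X_i')+G(Q_i).$$

Also $G(X_i')=g(Z+X_i'+X_i+A_{j+1})\ge g(Z+X_i+A_{j+1})$. Adding these inequalities,

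$$\big[G(Q_{i-1})-G(P_{i-1})\big]-\big[G(Q_i)-G(P_i)\big]\ge g(A_{j+1}|Z+X_i).$$

We have $G(Q_m)\ge G(P_m)$ and $G(Q_0)-G(P_0)=g(A_j|Z)$. Summing over $i$ therefore yields

$$g(A_j|Z)\ge\sum_{i=1}^mg(A_{j+1}|Z+X_i). \tag{3.10}$$

Applying (3.10) for $j=1,\dots,h$ bounds $g(A_1|\emptyset)$ from below by a sum of $m^h$ gains $g(A_{h+1}|Z)$. In each of them, $Z$ consists of one bundle $X_i$ from each stage. Its union completes no stage, so $f(A_{h+1}|Z)=2\beta^{h+1}$. Hence

$$\frac{2\beta^{h+1}m^h}{C}\le f(A_1)\le\frac{2\beta}{1-\beta}.$$

Thus $C\ge(1-\beta)(\beta m)^h$. The claim follows from $1-\beta\ge\gamma$, $\beta\ge(1-\gamma)/2$ and $m\ge n/(14k)$. $\square$

Finally, we remove the cardinality bound. Substituting $r\le n$ in Theorem 1 gives the base $2$, which can be lowered.

**Theorem 4.** *Every $f\in\mathcal F_\gamma$ on $n$ elements satisfies $\mu(f)\le(2n/\gamma)(3/2)^n$. For $n\ge3$, some such $f$ satisfies*

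$$\mu(f)\ge\Big(\frac{3}{1+2\gamma}\Big)^{\lfloor n/3\rfloor}.$$

*Proof.* For the upper bound, define

$$v_t(S)=\sum_{R\subseteq E}2^{-|\mathrm{cl}_t(S\cup R)|},\qquad q(S)=\int_0^\infty\big(v_t(\emptyset)-v_t(S)\big)\,dt.$$

Adding an element to $S$ either leaves $\mathrm{cl}_t(S\cup R)$ unchanged or at least halves the summand. The two cases in Lemma 2 therefore show that each summand is supermodular in $S$. Thus $q$ is submodular.

If $e\in\mathrm{cl}_t(S)$, then $v_t(S+e)=v_t(S)$. Otherwise, let $s=|\mathrm{cl}_t(S)|$. Each of the $2^s$ summands with $R\subseteq\mathrm{cl}_t(S)$ drops by at least $2^{-s-1}$. Hence

$$\tfrac12\le v_t(S)-v_t(S+e)\le\sum_{R\subseteq E}2^{-|R|}=(3/2)^n.$$

By Lemma 1, $\gamma f(e|S)/(2n)\le q(e|S)\le(3/2)^nf(e|S)$. Rescaling $q$ proves the upper bound.

For the lower bound, take $h=\lfloor n/3\rfloor$ disjoint triples $D_1,\dots,D_h$. Let $\phi(0),\dots,\phi(3)$ be $1+2\gamma,\ 1+\gamma,\ 1,\ 0$, and put

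$$f(S)=(1+2\gamma)^h-\prod_{i=1}^h\phi(|S\cap D_i|).$$

The gain of a new element of $D_i$ is either $\gamma$ or $1$, multiplied by the product of the other factors. That product is nonincreasing in $S$, so $f\in\mathcal F_\gamma$.

Let $g$ be a $C$-surrogate at level $n$. All gains vanish once a whole triple is present. For $S\cap D_i=\emptyset$, submodularity therefore gives

$$g(E|S)=g(D_i|S)\ge\sum_{e\in D_i}g\big(e\,|\,S\cup(D_i\setminus\{e\})\big)=\sum_{e\in D_i}g\big(E\,|\,S\cup(D_i\setminus\{e\})\big).$$

Applying this to each triple in turn produces $3^h$ terms, each at least $1/C$. Hence $3^h/C\le f(E)=(1+2\gamma)^h$. $\square$

Table 1 collects the bounds.

**Table 1.** Worst-case marginal distortion over $\mathcal F_\gamma$.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Rank $r\ge4$, any $\gamma$ | $1+2^{r-6}(1-\gamma)/\gamma$ | $1+2^{r+1}(1-\gamma)/\gamma$ |
| Length $n$, fixed $k\ge3$ and $\gamma$ | $\Omega(n^{k-2})$ | $O(n^{k-1})$ |
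| Length $n$, all sets | $(3/(1+2\gamma))^{\lfloor n/3\rfloor}$ | $(2n/\gamma)(3/2)^n$ |

## 4. Numerical examples

Table 2 evaluates the formulas of Theorem 1 and of Theorem 2 as $\delta\to0$. The entries are rounded values of proved bounds, and no experiments are involved.

**Table 2.** Bounds on the worst-case distortion for any $k\ge3$.

| $r$ | $\gamma$ | Lower bound | Upper bound |
|---|---|---|---|
| $10$ | $0.99$ | $3.55$ | $21.7$ |
| $20$ | $0.99$ | $2.6\times10^3$ | $2.1\times10^4$ |
| $50$ | $1-10^{-9}$ | $2.8\times10^5$ | $2.3\times10^6$ |

In all three rows, the approximation ratio $\min\{(1-\varepsilon)\gamma/2^\gamma,\ 1-2^{-\gamma}\}$ of [1] exceeds $0.49$ for small $\varepsilon$. A sieve can thus have almost its submodular guarantee on an objective whose gains are far from those of every submodular function.

## 5. Conclusions

The worst-case marginal distortion of a function with diminishing-return ratio $\gamma$ and rank $r$ is $1+\Theta(2^r(1-\gamma)/\gamma)$. Under a cardinality constraint, no bound independent of the stream length holds once $k\ge3$. Hence even the exact value of $\gamma<1$ does not, by itself, certify that the gains are close to submodular ones.

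Two gaps remain. The bounds of Theorem 3 differ by a factor of order $n$ for fixed $k$ and $\gamma$. The base in Theorem 4 is not determined, although as $\gamma\to0$ it is confined between $3^{1/3}\approx1.442$ and $3/2$. In addition, our surrogates are explicit, but we do not claim that they can be evaluated with polynomially many oracle queries.
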